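# CONVERGENCE RATE OF THE LARGEST POSTERIOR PREFERENCE: A SHORT PROOF THAT BYPASSES CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits Bayesian ranking and selection with input models estimated from several independent data sources. Kim and Song (2022) identify the almost sure exponential rate of the posterior probability that the most probable best (MPB) is suboptimal. Their conditions include a unique true optimum, compactly supported priors, continuous means and Kullback-Leibler divergences, Glivenko-Cantelli log-likelihood ratios, and convergent sampling ratios. We give a short, self-contained proof under their assumptions, allowing limiting ratios of zero. The proof takes an $m$-th root in Bayes' formula and passes to the limit in a finite minimum. It never determines which solution is the MPB, so it needs neither consistency nor identifiability. Strong consistency is recovered afterwards when the mean responses depend on the parameter only through the input distributions.

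## 1 INTRODUCTION

When a simulator is driven by input models fitted to finite data, the design that performs best in the simulator may not be the best in the real system. A Bayesian analyst can express this risk by computing each solution's posterior probability of being optimal, called its *posterior preference*. Kim et al. (2021) propose selecting the solution for which this probability is largest, the *most probable best* (MPB). If more data can be purchased from several sources, the speed at which the MPB's posterior preference approaches one indicates how to divide the budget.

This paper concerns the theorem that gives this speed, Theorem 2 of Kim and Song (2022), on which their data acquisition rule is built. The exponent is the smallest weighted Kullback-Leibler (KL) divergence between the true parameter and a parameter at which the true optimum is suboptimal. The theorem appears there without proof, following a consistency theorem for the MPB. Song and Kim (2025, Theorem 1) state both results for strictly positive sampling ratios and defer the proofs to an electronic companion.

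Much is known about the posterior probability of a *fixed* set of parameters. Deriving posterior concentration from a uniform law of large numbers is classical; see Berk (1966) and Ghosh and Ramamoorthi (2003, Theorem 1.3.4). Ganesh and O'Connell (1999) and Shalizi (2009) obtain KL exponents for posteriors. Closest to our setting, Russo (2020) finds the allocation-weighted KL exponent of an open set for adaptively sampled exponential families, using a uniform Laplace approximation. Goldberger and Rudi (2026) use a result of the same type for top-$k$ selection.

The set on which the MPB is suboptimal, however, changes with the data. The standard treatment has two stages: prove that the MPB eventually equals the true optimum, and then apply Laplace's method to the resulting fixed set. The first stage needs an identifiability condition. It also needs its own argument when a sampling ratio vanishes, because the exponent may then be zero.

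Our proof removes the first stage. The MPB's posterior error probability is the minimum of the posterior probabilities of finitely many fixed open sets, and a finite minimum commutes with limits whether or not the minimizer converges. The second stage reduces to the convergence of the $L^m$ norms of a single function to its supremum, which takes one inequality.

The ingredients are familiar. The norm limit is the textbook form of Laplace's method (Rudin 1987, Chapter 3), and the minimum is the posterior Bayes risk under zero-one loss. Reading an exponent off finitely many competing terms is standard in ranking and selection (Glynn and Juneja 2004). Our contribution is to combine them so that consistency drops out. We have not examined the companion of Song and Kim (2025), so our comparison is with the two-stage argument above rather than with the text of that proof.

Section 2 fixes the model, and Section 3 states the two theorems. Section 4 proves them and records which assumptions are used. The appendix gives an example in which the rate theorem holds although the MPB is inconsistent.

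## 2 PROBLEM FORMULATION

We work in the model of Kim and Song (2022). There are $L$ independent data sources. Source $\ell$ produces independent and identically distributed observations $Z_1^\ell,Z_2^\ell,\ldots$ with density $f^\ell_{\theta_0^\ell}$, a member of a known family $\{f^\ell_{\theta^\ell}:\theta^\ell\in\Theta^\ell\}$. Write $\Theta:=\Theta^1\times\cdots\times\Theta^L$, and let $\boldsymbol\theta_0=(\theta_0^1,\ldots,\theta_0^L)\in\Theta$ be the true parameter.

The prior is $\pi_0=\prod_\ell\pi_0^\ell$. As Song and Kim (2025) make explicit, $\Theta^\ell$ is the support of $\pi_0^\ell$. Thus, every nonempty relatively open subset of $\Theta$ has positive prior probability. Both discrete and continuous priors are covered.

Let $\mathscr Z_m$ consist of the first $m_\ell$ observations from each Source $\ell$, where $m=\sum_\ell m_\ell$. The likelihood and the posterior $\pi_m$ are given by

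$$
f_{\boldsymbol\theta}(\mathscr Z_m):=\prod_{\ell=1}^L\prod_{r=1}^{m_\ell}f^\ell_{\theta^\ell}(Z_r^\ell),
\qquad
\mathrm P_{\pi_m}(U)=\frac{\int_U f_{\boldsymbol\theta}(\mathscr Z_m)\,d\mathrm P_{\pi_0}}{\int_\Theta f_{\boldsymbol\theta}(\mathscr Z_m)\,d\mathrm P_{\pi_0}}. \tag{1}
$$

Solution $j$, $1\le j\le k$, has mean response $y_j(\boldsymbol\theta)$, and smaller is better. Its *favorable set* is $\Theta_j:=\{\boldsymbol\theta\in\Theta:y_j(\boldsymbol\theta)=\min_i y_i(\boldsymbol\theta)\}$, and its *adversarial set* is $\Theta_j^c:=\Theta\setminus\Theta_j$. The posterior preference and the MPB are

$$
P_j(\pi_m):=\mathrm P_{\pi_m}(\Theta_j),
\qquad
i^*(\pi_m)\in\arg\max_{1\le j\le k}P_j(\pi_m),
$$

where ties may be broken in any way. The first assumption specifies the solution that the MPB is meant to find.

**Assumption 1** Exactly one solution, $i_0$, minimizes $y_j(\boldsymbol\theta_0)$. The parameters at which the minimum is tied form a set of prior probability zero.

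In particular, $\boldsymbol\theta_0\in\Theta_j^c$ for every $j\ne i_0$.

## 3 ASYMPTOTIC BEHAVIOR OF THE MOST PROBABLE BEST

We now list the remaining conditions of Kim and Song (2022), keeping their numbering of assumptions and theorems. Abbreviate the KL divergence as

$$
D_\ell(\theta^\ell):=\mathsf D_{\mathrm{KL}}(\theta_0^\ell\,\|\,\theta^\ell)
=\mathrm E\left[\log\frac{f^\ell_{\theta_0^\ell}(Z_1^\ell)}{f^\ell_{\theta^\ell}(Z_1^\ell)}\right],
$$

so that $D_\ell\ge0$ and $D_\ell(\theta_0^\ell)=0$.

**Assumption 2** The functions $y_1,\ldots,y_k$ are continuous on $\Theta$.

Consequently, all $k$ adversarial sets are open in $\Theta$.

**Assumption 3** Every Source $\ell$ satisfies the following:

(a) its parameter set $\Theta^\ell$ is compact;

(b) its likelihood is jointly measurable in the parameter and the data;

(c) its log-likelihood ratios form a Glivenko-Cantelli class, that is, almost surely as $n\to\infty$,

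$$
e_\ell(n):=\sup_{\theta^\ell\in\Theta^\ell}\left|\frac1n\sum_{r=1}^n\log\frac{f^\ell_{\theta^\ell}(Z_r^\ell)}{f^\ell_{\theta_0^\ell}(Z_r^\ell)}+D_\ell(\theta^\ell)\right|\to0;
$$

(d) $D_\ell:\Theta^\ell\to\mathbb R$ is continuous, and the prior density is bounded above and away from zero.

**Assumption 4** As $m\to\infty$, every $m_\ell$ tends to infinity and $m_\ell/m\to\beta_\ell\ge0$.

For consistency only, we also need to spell out a property of the simulation model.

**Assumption S** If $D_\ell(\theta^\ell)=0$ for all $\ell$, then $y_j(\boldsymbol\theta)=y_j(\boldsymbol\theta_0)$ for all $j$.

Kim and Song (2022) do not list this condition. It is automatic when the parameter enters the simulator only through the input distributions, since zero divergence means equal distributions. If the $y_j$ are arbitrary continuous functions, it cannot simply be dropped from Theorem 1; see the appendix.

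**Theorem 1** (Kim and Song 2022) If Assumptions 1–4 and S hold, then almost surely $i^*(\pi_m)=i_0$ for all sufficiently large $m$.

The main theorem does not require Assumption S. To include the case $\Theta_{i_0}^c=\emptyset$, we set $\inf\emptyset=\infty$ and $\log0=-\infty$, and take the supremum of a nonnegative function over $\emptyset$ to be zero.

**Theorem 2** (Kim and Song 2022) If Assumptions 1–4 hold, then almost surely

$$
\lim_{m\to\infty}-\frac1m\log\bigl(1-P_{i^*(\pi_m)}(\pi_m)\bigr)
=\inf_{\boldsymbol\theta\in\Theta_{i_0}^c}\sum_{\ell=1}^L\beta_\ell\,\mathsf D_{\mathrm{KL}}(\theta_0^\ell\,\|\,\theta^\ell). \tag{2}
$$

## 4 PROOFS OF THE RATE AND CONSISTENCY

Throughout this section, we fix a sample path on which the $L$ limits in Assumption 3(c) hold. Such paths have probability one, and the rest of the argument is deterministic.

### 4.1 Convergence Rate

*Proof of Theorem 2.* Define

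$$
g_m(\boldsymbol\theta):=\left(\frac{f_{\boldsymbol\theta}(\mathscr Z_m)}{f_{\boldsymbol\theta_0}(\mathscr Z_m)}\right)^{1/m},
\qquad
g(\boldsymbol\theta):=\exp\left(-\sum_{\ell=1}^L\beta_\ell D_\ell(\theta^\ell)\right).
$$

The function $g$ is continuous, and $0<g\le1=g(\boldsymbol\theta_0)$. Moreover, $g_m/g\to1$ uniformly on $\Theta$, because Assumptions 3 and 4 give

$$
\sup_\Theta\left|\log\frac{g_m}{g}\right|
\le\sum_{\ell=1}^L\left(e_\ell(m_\ell)+\left|\frac{m_\ell}{m}-\beta_\ell\right|\max_{\Theta^\ell}D_\ell\right)\to0. \tag{3}
$$

Write $\|h\|_m:=(\int|h|^m\,d\mathrm P_{\pi_0})^{1/m}$. For a nonempty open $U\subseteq\Theta$ and $0<c<\sup_Ug$, we have

$$
c\,\mathrm P_{\pi_0}\bigl(U\cap\{g>c\}\bigr)^{1/m}\le\|g1_U\|_m\le\sup_Ug.
$$

The set on the left is open and nonempty, so it has positive prior probability. Letting $m\to\infty$ and then $c\uparrow\sup_Ug$ shows that $\|g1_U\|_m\to\sup_Ug$. By (3), $\|g_m1_U\|_m$ has the same limit. Since $\sup_\Theta g=1$, the $m$-th root of Bayes' formula (1) yields

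$$
\mathrm P_{\pi_m}(U)^{1/m}=\frac{\|g_m1_U\|_m}{\|g_m1_\Theta\|_m}\to\sup_Ug
\quad\text{for every open }U\subseteq\Theta, \tag{4}
$$

the empty set being trivial. By the definition of the MPB and (4),

$$
\bigl(1-P_{i^*(\pi_m)}(\pi_m)\bigr)^{1/m}
=\min_{1\le j\le k}\mathrm P_{\pi_m}(\Theta_j^c)^{1/m}
\;\to\;\min_{1\le j\le k}\,\sup_{\Theta_j^c}g
=\sup_{\Theta_{i_0}^c}g. \tag{5}
$$

The last equality holds because, for $j\ne i_0$, the set $\Theta_j^c$ contains the global maximizer $\boldsymbol\theta_0$ of $g$. Taking $-\log$ in (5) gives (2). ∎

### 4.2 Strong Consistency

If the rate in (2) is positive, consistency can be read off (5) without Assumption S. The term with $j=i_0$ has a limit below one while all others tend to one, so $i_0$ is eventually the only minimizer. The following argument also covers a zero rate.

*Proof of Theorem 1.* The set $K:=\bigcup_{j\ne i_0}\Theta_j$ is compact. By Assumptions 1 and S, the continuous function $\max_\ell D_\ell(\theta^\ell)$ has no zero on $K$. Hence, $K\subseteq\bigcup_\ell\{D_\ell>\delta\}$ for some $\delta>0$.

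The prior and the likelihood both factor over the sources, so the marginal posterior of $\theta^\ell$ is the posterior computed from Source $\ell$ alone. Applying (4) to this one-source model, with sample size $m_\ell$ and sampling ratio one, gives

$$
\mathrm P_{\pi_m}(D_\ell>\delta)^{1/m_\ell}\to\sup_{\{D_\ell>\delta\}}e^{-D_\ell}\le e^{-\delta}<1.
$$

As every $m_\ell\to\infty$, a union bound shows that $\mathrm P_{\pi_m}(K)\to0$. Once $\mathrm P_{\pi_m}(K)<1/2$, every $j\ne i_0$ satisfies

$$
P_j(\pi_m)\le\mathrm P_{\pi_m}(K)<1-\mathrm P_{\pi_m}(K)\le P_{i_0}(\pi_m).
$$

Therefore, $i^*(\pi_m)=i_0$ for all sufficiently large $m$. ∎

### 4.3 Role of the Assumptions

Section 4.1 is the entire proof of Theorem 2. In a two-stage proof, the separation constant $\delta$, the factorization of the posterior, and the source-by-source limits of Section 4.2 would all be prerequisites. Here, none of them is needed for the rate.

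The proof also uses less than Assumptions 1–4 provide. The bounds on the prior density and the condition on ties away from $\boldsymbol\theta_0$ never enter. Compactness serves only to bound $D_\ell$ in (3), and any prior with support $\Theta$ could replace the product prior. Since the argument is pathwise, the $m_\ell$ may depend on the data, provided that Assumption 4 holds almost surely.

Finally, Song and Kim (2025) normalize by a budget $T$, with unit costs $c_\ell>0$ and $c_\ell m_\ell/T\to b_\ell>0$. In that case, $m/T\to s:=\sum_\ell b_\ell/c_\ell$, and Assumption 4 holds with $\beta_\ell=b_\ell/(c_\ell s)$. Multiplying (2) by $s$ gives their rate, $\inf_{\Theta_{i_0}^c}\sum_\ell(b_\ell/c_\ell)D_\ell(\theta^\ell)$.

## A APPENDIX: THE RATE WITHOUT CONSISTENCY

This example shows that Assumptions 1–4 alone do not imply consistency when the means are arbitrary continuous functions. Take $L=k=2$, the uniform prior on $\Theta=[0,1]^2$, and $\boldsymbol\theta_0=(1/4,1/4)$. Let every $f^\ell_{\theta^\ell}$ be the standard normal density, and set $y_1(\boldsymbol\theta)=\theta^1$ and $y_2(\boldsymbol\theta)=1/3$. If the two sources are sampled alternately, Assumptions 1–4 hold with $i_0=1$, whereas Assumption S fails.

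The posterior always equals the prior, so $P_1(\pi_m)=1/3$, $P_2(\pi_m)=2/3$, and $i^*(\pi_m)=2$ for every $m$. Nevertheless, (2) holds with both sides equal to zero. Thus, Section 4.1 applies even when the first stage of the two-stage argument is false.
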